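# The second inconsistency threshold for the Heuristic Rating Estimation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arithmetic Heuristic Rating Estimation method obtains $k$ unknown weights among $n$ alternatives from a linear system. Its matrix is known to be invertible if the consistency index of the comparisons among the unknown alternatives is below $\kappa_1=\frac{n-k}{k-1}$. For complete comparisons we find all values of the index at which it can be singular. For $3\le k\le5$ the only such value is $\kappa_1$. For $k\ge6$ they form the set $\{\kappa_1\}\cup[\kappa_2,\infty)$, where
$$\kappa_2=\frac{n-k+\sqrt{(n-k)^2+24n}}{2(k-1)}.$$
Between the thresholds the solution is unique but not positive. Below $\kappa_2$ the sign of the determinant decides whether a positive solution exists. We extend the bound to connected incomplete comparisons among the unknown alternatives, with at most $s$ missing entries per row. Here we assume that all comparisons with reference alternatives are known and that $n-2s\ge\max\{k-6,(k+6)/2\}$. The extension is optimal for $s\le3$ and $k\ge7$.

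## 1. Introduction

Pairwise comparison (PC) methods turn judgments about pairs of alternatives into weights. The judgments usually disagree with one another. Since the work of Saaty [13], this disagreement has been measured by the consistency index $CI$, which Harker [6] adapted to incomplete data.

The Heuristic Rating Estimation (HRE) method [8] applies when some alternatives, called reference alternatives, have known weights. Its geometric variant always has a solution for connected data [10, 15]. The arithmetic variant leads to a system $A_kw=b$ which may be singular. Kułakowski [9] proved that a small Koczkodaj index guarantees a unique positive solution, and sufficient conditions for incomplete data appear in [10].

The closest work to ours is that of Szybowski, Kułakowski and Mazurek [15]. Let $C_k$ contain the comparisons among the $k$ unknown alternatives. In the complete case they prove that $A_k$ is invertible if $CI(C_k)<\kappa_1$, and they give a singular example on the boundary. They also obtain an analogue for Harker's index. Their examples show that the interval $[0,\kappa_1)$ cannot be lengthened, but leave open what happens beyond it.

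We answer this question for all complete matrices. The singular value $\kappa_1$ turns out to be isolated. For $k\le5$ there is no other one. For $k\ge6$ invertibility holds again up to $\kappa_2$, and a singular example exists at every value from $\kappa_2$ on. With one reference alternative, $\kappa_1\sim1/k$, whereas $\kappa_2\sim\sqrt{6/k}$. Like the theorems of [15], these statements concern invertibility. No solution is positive above $\kappa_1$ (Remark 3).

The main tool is a sharp spectral gap inequality. If a complete $k\times k$ PC matrix with spectral radius $\rho$ has a real eigenvalue $\mu\in(k,\rho)$, then
$$(\rho-\mu)(\rho-k)\ge6\mu .$$
Characteristic polynomials of PC matrices were studied in [14] and, for order four, in [11]. Circulant examples were studied in [1]. Hopf's inequality [7] bounds the other eigenvalues of a positive matrix in terms of its extreme entries. Our bound uses reciprocity and involves only $k$ and $\rho$.

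The proof borrows two classical ideas. One is to split an eigenvector according to sign, as in nodal domain theorems [2]. The other is to minimize over diagonal similarities, as in matrix balancing [12] and in the variational formulas for the spectral radius [3, 4].

Section 2 fixes the notation and Section 3 proves the gap inequality. Sections 4 and 5 apply it to the complete and the incomplete HRE method and give the extremal examples. A short summary closes the paper.

## 2. Preliminaries

### 2.1. Pairwise comparisons

**Definition 1.** A *PC matrix* is a square matrix $C=[c_{ij}]$ with $c_{ii}=1$ such that, for $i\ne j$, either $c_{ij}=1/c_{ji}>0$ or $c_{ij}=c_{ji}=\,?$. It is *complete* if no entry is missing, and *irreducible* if the graph of known comparisons is connected. Distinct indices $i,j,l$ form a *cyclic triad of strength* $t\ge0$ if $c_{ij}=c_{jl}=c_{li}=\xi$ and $\xi+1/\xi=t+2$.

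A *rescaling* replaces each known $c_{ij}$ by $c_{ij}e^{x_j-x_i}$ for some real vector $x$.

### 2.2. Inconsistency measures

Let $C_k$ be a $k\times k$ PC matrix with $s_i$ missing entries in row $i$. Harker's matrix $H_k$ is obtained by replacing each missing entry by $0$ and the $i$-th diagonal entry by $1+s_i$. Harker's index is
$$\overline{CI}(C_k)=\frac{\rho(H_k)-k}{k-1},$$
where $\rho$ denotes the spectral radius. For a complete matrix $H_k=C_k$, and this is Saaty's index $CI(C_k)$.

### 2.3. Facts from linear algebra

We write $\sigma(u)=\sum_iu_i$, $\|u\|$ for the Euclidean norm, and $\mathbf 1$ for the vector of ones.

**Theorem 2** (Perron–Frobenius, see [5]). *The spectral radius of an irreducible nonnegative matrix is a simple eigenvalue. It has positive left and right eigenvectors, called Perron vectors. Every real eigenvector for another eigenvalue has coordinates of both signs.*

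Let $W$ be Harker's matrix of the PC matrix which has the same missing entries as $C_k$ and all known entries equal to $1$. It is symmetric and nonnegative, with row sums $k$. It is also the sum of the all-ones matrix and the Laplacian of the graph of missing comparisons. If all $s_i\le s$, the eigenvalues of this Laplacian lie in $[0,2s]$. Hence, for every real $u$,
$$u^TWu\le k\|u\|^2,\qquad \sigma(u)^2\le u^TWu\le\sigma(u)^2+2s\|u\|^2. \tag{1}$$

### 2.4. The arithmetic HRE

Let $C$ be an $n\times n$ PC matrix, let $3\le k<n$, and let $C_k$ be its leading $k\times k$ submatrix. The weights $w_{k+1},\dots,w_n>0$ are given. Throughout the paper, **all comparisons between unknown and reference alternatives are known**. Thus $s_i$ counts the missing entries in row $i$ of both $C$ and $C_k$, as in the proof of [15, Theorem 19].

The unknown weights are to satisfy
$$w_i=\frac1{n-s_i-1}\sum_{j\ne i,\ c_{ij}\ne?}c_{ij}w_j,\qquad i=1,\dots,k.$$
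This is the system $A_kw=b$, where $b$ is positive and
$$A_k=\operatorname{diag}(n-s_i-1)^{-1}\,(nI_k-H_k). \tag{2}$$

**Remark 3.** By (2), $A_k$ is singular if and only if $n$ is an eigenvalue of $H_k$. For irreducible $C_k$, a standard argument shows that a positive solution exists if and only if $\rho(H_k)<n$. Sufficiency follows from the Neumann series. For necessity, multiply the positive vector $(nI_k-H_k)w$ by the left Perron vector.

## 3. The second real eigenvalue of a PC matrix

In this section $C_k$ is irreducible and $\rho=\rho(H_k)$.

**Theorem 4.** *Suppose that $C_k$ has at most $s$ missing entries in each row and that $H_k$ has a real eigenvalue $\mu$ with $k<\mu<\rho$. Then $k\ge6$. If, moreover, $\nu=\mu-2s$ satisfies*
$$\nu\ge\max\Big\{k-6,\ \frac{k+6}2\Big\}, \tag{3}$$
*then*
$$(\rho-\nu)(\rho-k)\ge6\nu. \tag{4}$$

For $s=0$, condition (3) follows from $\mu>k\ge6$.

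The positive and the negative coordinates of an eigenvector for $\mu$ form two disjoint groups of alternatives. We bound from below the contribution of each group to $\rho-k$, and then add the two bounds.

### 3.1. Weighted inconsistency

For $x\in\mathbb R^k$ put $\theta_{ij}=\ln c_{ij}+x_j-x_i$ if $c_{ij}$ is known, and $\theta_{ij}=0$ otherwise. Define
$$E_x=[\cosh\theta_{ij}-1],\qquad K_x=[\sinh\theta_{ij}],\qquad \mathcal E(h)=\inf_xh^TE_xh\quad(h\ge0).$$
We say that $x$ *balances* $h$ if $(K_xh)_i=0$ whenever $h_i>0$.

**Lemma 5.**

1. *The function $\mathcal E$ is nonnegative, upper semicontinuous, homogeneous of degree two and nondecreasing in each coordinate. It satisfies $\mathcal E(h+h')\ge\mathcal E(h)+\mathcal E(h')$, and it vanishes on vectors with at most two nonzero coordinates.*
2. *The infimum is attained, and the minimizers are exactly those $x$ which balance $h$.*
3. *On the vectors with a given support $U$, the function $\mathcal E$ is differentiable. If $x$ balances $h$, then $\partial\mathcal E/\partial h_i=2(E_xh)_i$ for $i\in U$.*
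4. *For every $h\ge0$ we have $\mathcal E(h)/\rho-\|h-\mathbf 1\|^2\le\rho-k$.*

*Proof.* Part 1 holds because $\mathcal E$ is an infimum of quadratic forms with nonnegative coefficients, and any single $\theta_{ij}$ can be made zero.

The function $x\mapsto h^TE_xh$ is convex, with partial derivatives $-2h_i(K_xh)_i$. It depends only on the differences $x_j-x_i$ along known comparisons inside $U$. Fix one coordinate of $x$ in each connected component of the graph on $U$. In the remaining coordinates in $U$, the function is coercive and has a positive definite Hessian. So its minimizer is unique and, by the implicit function theorem, smooth in $h$. This gives part 2, and the chain rule gives part 3.

Let $u,v$ be the left and right Perron vectors of $H_k$. Put $x_i^*=\frac12\ln(v_i/u_i)$ and $\phi_i=\sqrt{u_iv_i}$. Rescaling by $x^*$ turns $H_k$ into $W+E_{x^*}+K_{x^*}$, for which $\phi$ is both a left and a right Perron vector. Therefore
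$$(W+E_{x^*})\phi=\rho\phi,\qquad K_{x^*}\phi=0,$$
and $\rho$ is the largest eigenvalue of the symmetric matrix $W+E_{x^*}$. By (1) and $(\sigma(h)-\rho)^2\ge0$,
$$\mathcal E(h)\le h^TE_{x^*}h\le\rho\|h\|^2-\sigma(h)^2\le\rho\big(\|h-\mathbf 1\|^2+\rho-k\big). \tag{5}$$
This is part 4. ∎

The next lemma says that the critical vectors used below are spread over at least three alternatives. It is the source of the constant $6=2\cdot3$ in (4).

**Lemma 6.** *Let $[\theta_{ij}]$ be a real skew-symmetric $m\times m$ matrix with $m\ge3$. Put $E=[\cosh\theta_{ij}-1]$ and $K=[\sinh\theta_{ij}]$. Let $h$ be a positive vector with $Kh=0$.*

*(a) If $Eh=\lambda(h+\eta\mathbf 1)$ with $\lambda\ge1$ and $\eta\ge0$, then $3\|h\|^2\le\sigma(h)^2$.*

*(b) Let $h=\mathbf 1+y$ and $Eh=\lambda y$, where $\lambda>0$ and $\lambda\ge m-3$. If $\max_iy_i>1$, then $3\|y\|^2\le\sigma(y)^2$. Equality holds only if $y$ has exactly three nonzero coordinates and they are equal.*

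*Proof.* Order the indices so that $h_1\ge\dots\ge h_m$. Put
$$g_{ij}=h_ih_j,\qquad e_{ij}=E_{ij}g_{ij},\qquad f_{ij}=K_{ij}g_{ij},\qquad d_i=\sum_je_{ij}=h_i(Eh)_i,$$
and let $D=\sum_{l\ge4}d_l$ and $S=\sum_{l\ge4}h_l$. We have
$$e_{ij}=\sqrt{f_{ij}^2+g_{ij}^2}-g_{ij},\qquad |f_{ij}|=\sqrt{e_{ij}(e_{ij}+2g_{ij})}.$$
The first expression is nonincreasing in $g_{ij}$, and it is nondecreasing and $1$-Lipschitz in $|f_{ij}|$. The second row of $Kh=0$ gives $|f_{12}|\le|f_{23}|+\sum_{l\ge4}|f_{2l}|$. Since $g_{12}\ge g_{23}$, it follows that $e_{12}\le e_{23}+\sum_{l\ge4}|f_{2l}|$. Thus
$$d_1-d_3\le\sum_{l\ge4}\big(e_{1l}+|f_{2l}|\big).$$
The function $e\mapsto\sqrt{e(e+2g)}$ has slope at least $1$, and $e_{1l}+e_{2l}\le d_l$. So the $l$-th term is at most $\sqrt{d_l(d_l+2h_2h_l)}$. The Cauchy–Schwarz inequality now yields
$$d_1-d_3\le\sqrt{D(D+2h_2S)}. \tag{6}$$

We also need an elementary estimate. Let $v_1\ge\dots\ge v_m\ge0$ and $V=\sum_{l\ge4}v_l$. Then
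$$\sigma(v)^2-3\|v\|^2=-\sum_{i<j\le3}(v_i-v_j)^2+2(v_1+v_2+v_3)V+V^2-3\sum_{l\ge4}v_l^2.$$
The first sum is at most $2(v_1-v_3)^2$, and $3\sum_{l\ge4}v_l^2\le V^2+2v_3V$. Hence
$$\sigma(v)^2-3\|v\|^2\ge2\big[(v_1+v_2)V-(v_1-v_3)^2\big]. \tag{7}$$

(a) Here $d_i=\lambda h_i(h_i+\eta)$, so $D\le\lambda S(h_3+\eta)$. By (6),
$$\lambda(h_1-h_3)(h_1+h_3+\eta)\le D+h_2S\le\lambda S(h_1+h_3+\eta).$$
Thus $h_1-h_3\le S$, so $(h_1-h_3)^2\le h_1S$. Now apply (7) to $h$.

(b) The vector $y=Eh/\lambda$ is nonnegative. Put $\Delta=y_1-y_3$ and $Y=\sum_{l\ge4}y_l$. Since $d_i=\lambda y_ih_i$, we have
$$d_1-d_3=\lambda\Delta(h_3+y_1),\qquad D\le\lambda h_3Y,\qquad S\le(m-3)h_3\le\lambda h_3.$$
Let $r=y_1/(y_1+y_3)\ge\frac12$. As $y_1>1$, we have $y_1/h_3\ge r$, and (6) gives
$$\Delta^2(1+r)^2\le Y(Y+2h_2). \tag{8}$$
If $Y=0$, then $\Delta=0$, which is the equality case in the statement.

Let $Y>0$, so that $y_2>0$. By (7), it suffices to prove $\Delta^2<(y_1+y_2)Y$. This is clear if $\Delta\le Y$. Otherwise
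$$Y<\Delta=(2r-1)(y_1+y_3)\le(2r-1)(y_1+y_2).$$
Together with $h_2\le y_1+y_2$, this gives $Y+2h_2<(1+r)^2(y_1+y_2)$. Substituting into (8) completes the proof. ∎

### 3.2. The contribution of a group of alternatives

For a nonempty $U\subseteq\{1,\dots,k\}$ and $\lambda>0$ define
$$t_U=\max_{\|h\|=1}\mathcal E(h),\qquad M_U(\lambda)=\sup_h\Big[\frac{\mathcal E(h)}\lambda-\sum_{i\in U}(h_i-1)^2\Big],$$
where $h\ge0$ vanishes outside $U$. If $P$ and $N$ are disjoint, then
$$M_P(\rho)+M_N(\rho)\le\rho-k. \tag{9}$$
Indeed, add a vector supported in $P$ to one supported in $N$, put ones outside $P\cup N$, and use parts 1 and 4 of Lemma 5.

We compare $M_U$ with the function
$$\Psi(r)=\begin{cases}12r^2,&0\le r\le\frac12,\\[2pt] \dfrac{3r}{1-r},&\frac12\le r<1.\end{cases}$$
It is a continuously differentiable, strictly convex and increasing bijection of $[0,1)$ onto $[0,\infty)$. Direct calculation gives
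$$r\Psi'(r)=\Psi(r)+\max\Big\{\Psi(r),\frac{\Psi(r)^2}3\Big\},\qquad \Psi^{-1}(M)\ge\frac M{M+3}. \tag{10}$$

**Lemma 7.** *Let $t_U>0$. Then $M_U(\lambda)$ is finite exactly when $\lambda>t_U$. The function*
$$T_U(\lambda)=\lambda\,\Psi^{-1}(M_U(\lambda))$$
*tends to $t_U$ as $\lambda\downarrow t_U$. It is nondecreasing on the set where $\lambda>t_U$ and $\lambda\ge|U|-3$.*

*Proof.* Write $M=M_U$, and note that $|U|\ge3$. For $\lambda\le t_U$, large multiples of a vector attaining $t_U$ show that $M(\lambda)=\infty$. For $\lambda>t_U$ the maximized expression tends to $-\infty$ as $\|h\|\to\infty$, so the supremum is finite and attained. It is positive, as the indicator vector of $U$ shows.

As a supremum of continuous convex functions of $\lambda$, the function $M$ is convex and lower semicontinuous. Hence $M(\lambda)\to\infty$ and $T_U(\lambda)\to t_U$ as $\lambda\downarrow t_U$. Moreover, $M$ and $T_U$ are locally Lipschitz on $(t_U,\infty)$.

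Let $h$ be a maximizer for some $\lambda>t_U$, and restrict all vectors and matrices to $U$. Raising a coordinate smaller than $1$ to $1$ would increase the objective. So $h=\mathbf 1+y$ with $y\ge0$. If $x$ balances $h$, Lemma 5 gives $K_xh=0$ and $E_xh=\lambda y$. Therefore
$$\mathcal E(h)/\lambda=\sigma(y)+\|y\|^2,\qquad M(\lambda)=\sigma(y).$$
With this $h$ fixed, the objective is a function of $\lambda$ which touches $M$ from below. So, wherever $M$ is differentiable,
$$-\lambda M'(\lambda)=M(\lambda)+\|y\|^2. \tag{11}$$

Now let also $\lambda\ge|U|-3$. If $\max_i y_i\le1$, then $\|y\|^2\le M$. Otherwise $\|y\|^2\le M^2/3$ by Lemma 6(b). With $r=\Psi^{-1}(M)$, formulas (10) and (11) give $-\lambda M'\le r\Psi'(r)$. Thus $T_U'=r+\lambda M'/\Psi'(r)\ge0$ almost everywhere in the stated range. ∎

### 3.3. Splitting the eigenvector

**Lemma 8.** *Let $s$, $\mu$ and $\nu=\mu-2s$ be as in Theorem 4, without assuming (3). There are $\beta\ge0$ and vectors $p,p'\ge0$ with disjoint supports $P,N$ such that $\sigma(p)=\sigma(p')=1$, both $\mathcal E(p)$ and $\mathcal E(p')$ are positive, and*
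$$\mathcal E(p)=\nu\|p\|^2+\beta,\qquad \mathcal E(p')\ge\nu\|p'\|^2-\frac\beta{1+\beta}. \tag{12}$$

*Proof.* Let $H_kz=\mu z$ with $z$ real and nonzero. The sets $P=\{i:z_i>0\}$ and $N=\{i:z_i<0\}$ are nonempty. For $i,j\in P\cup N$ put $q_{ij}=c_{ij}|z_j|/|z_i|$ if $i\ne j$ and $c_{ij}$ is known, and $q_{ij}=0$ otherwise. For $i\in P$ the eigenvalue equation reads
$$1+s_i+\sum_{j\in P}q_{ij}-\mu=\sum_{j\in N}q_{ij}. \tag{13}$$

Choose positive numbers $\pi_i$, $i\in P$, such that
$$\sum_{j\in P}\pi_iq_{ij}=\sum_{j\in P}\pi_jq_{ji}\qquad(i\in P).$$
They exist: on each connected component of $P$, take the stationary distribution of the Markov chain with rates $q_{ij}$. Put $p_i=\sqrt{\pi_i}$ on $P$ and $p_i=0$ elsewhere, scaling $\pi$ so that $\sigma(p)=1$. Define $\pi$ on $N$, and the vector $p'$, in the same way.

Take $x_i=\ln(|z_i|/\sqrt{\pi_i})$ on $P\cup N$. Then $\sqrt{\pi_i\pi_j}\,e^{\theta_{ij}}=\pi_iq_{ij}$ for each known comparison between distinct $i,j\in P\cup N$. So $x$ balances both $p$ and $p'$. Multiplying (13) by $\pi_i$ and summing gives the first identity below, and the second is symmetric:
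$$\mathcal E(p)+p^TWp-\mu\|p\|^2=\sum_{i\in P,\,j\in N}\pi_iq_{ij},$$
$$\mathcal E(p')+p'^TWp'-\mu\|p'\|^2=\sum_{i\in P,\,j\in N}\pi_jq_{ji}.$$
Both right sides are nonnegative. Since $\mu>k$, (1) shows that $\mathcal E(p)$ and $\mathcal E(p')$ are positive.

By reciprocity and the Cauchy–Schwarz inequality, the product of the right sides is at least $(p^TWp')^2$. Hence, for all real $a,a'$ and $u=ap+a'p'$,
$$a^2\mathcal E(p)+a'^2\mathcal E(p')+u^TWu-\mu\|u\|^2\ge0.$$
Put $G=\mathcal E(p)+1-\nu\|p\|^2$ and $G'=\mathcal E(p')+1-\nu\|p'\|^2$. The last inequality in (1) gives $Ga^2+2aa'+G'a'^2\ge0$ for all $a,a'$. Thus $G,G'>0$ and $GG'\ge1$. After interchanging $P$ and $N$ if necessary, $G\ge1$, and (12) holds with $\beta=G-1$. ∎

*Proof of Theorem 4.* Take $p,p',P,N,\beta$ from Lemma 8. Then $t_P,t_N>0$, so $|P|,|N|\ge3$ and $k\ge6$.

Assume (3). Then $\nu\ge6$ and $\nu\ge k-6\ge\max\{|P|,|N|\}-3$. By (9) and Lemma 7, $\rho>\max\{t_P,t_N\}$.

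We first consider $P$. Maximize $\mathcal E(h)-\beta\sigma(h)^2$ over the nonnegative unit vectors supported in $P$. By (12), the maximum $\lambda$ is at least $\nu$. A maximizer $h$ has $\mathcal E(h)>0$, so its support has at least three elements. If $x$ balances $h$, then on this support the Lagrange condition is
$$E_xh=\lambda h+\beta\sigma(h)\mathbf 1.$$
Lemma 6(a) gives $\sigma(h)^2\ge3$, so $\mathcal E(h)\ge\nu+3\beta$. By Lemma 7,
$$T_P(\rho)\ge t_P\ge\nu+3\beta. \tag{14}$$

Next we show that
$$T_N(\rho)\ge\nu-3\beta. \tag{15}$$
If $t_N\ge\nu$, this follows from Lemma 7. If $t_N<\nu$, then $\beta>0$ by (12). Substituting $h=\nu(1+1/\beta)p'$ into the definition of $M_N(\nu)$ and using (12), we get
$$M_N(\nu)\ge\frac\nu\beta+\nu-|N|\ge\frac\nu\beta-3.$$
Lemma 7 and (10) then give
$$T_N(\rho)\ge T_N(\nu)\ge\nu-\frac{3\nu}{M_N(\nu)+3}\ge\nu-3\beta.$$

Since $\Psi$ is convex and increasing, (9), (14) and (15) imply
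$$\rho-k\ge\Psi\Big(\frac{T_P(\rho)}\rho\Big)+\Psi\Big(\frac{T_N(\rho)}\rho\Big)\ge2\Psi\Big(\frac\nu\rho\Big). \tag{16}$$
If $\rho<2\nu$, the right side equals $6\nu/(\rho-\nu)$, which proves (4). If $\rho\ge2\nu$, then $\rho-\nu\ge\nu$ and, by (3), $\rho-k\ge6$. So (4) holds in this case too. ∎

## 4. Heuristic Rating Estimation Method – the complete case

Recall that
$$\kappa_1=\frac{n-k}{k-1},\qquad \kappa_2=\frac{n-k+\sqrt{(n-k)^2+24n}}{2(k-1)}.$$

**Theorem 9.** *Let $3\le k<n$. The set of values of $CI(C_k)$, taken over all complete PC matrices for which $A_k$ is singular, is*
$$\{\kappa_1\}\quad\text{if }k\le5,\qquad\qquad\{\kappa_1\}\cup[\kappa_2,\infty)\quad\text{if }k\ge6.$$

*Proof.* Let $A_k$ be singular, so that $n$ is an eigenvalue of $C_k$. If $n=\rho$, then $CI(C_k)=\kappa_1$. Otherwise $k<n<\rho$. Theorem 4 with $s=0$ gives $k\ge6$ and $(\rho-n)(\rho-k)\ge6n$, that is, $CI(C_k)\ge\kappa_2$.

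To attain $\kappa_1$, start from the all-ones matrix and increase $c_{12}=1/c_{21}$. The spectral radius starts at $k$, varies continuously and is at least $c_{12}^{1/3}$, so it takes the value $n$. All values in $[\kappa_2,\infty)$ are attained in Example 11 below. ∎

The table compares the two thresholds.

| $(n,k)$ | $(7,6)$ | $(9,7)$ | $(10,9)$ | $(15,14)$ | $(100,99)$ |
|---|---|---|---|---|---|
| $\kappa_1$ | 0.200 | 0.333 | 0.125 | 0.077 | 0.010 |
| $\kappa_2$ | 1.400 | 1.403 | 1.033 | 0.769 | 0.255 |

**Corollary 10.** *Let $C$ be complete, and let $k\le5$ or $CI(C_k)<\kappa_2$. Then the HRE system has a positive solution if and only if $\det A_k>0$.*

*Proof.* Suppose that $C_k$ has a real eigenvalue $\mu\in[n,\rho)$. Then $k\ge6$ and
$$(\rho-n)(\rho-k)\ge(\rho-\mu)(\rho-k)\ge6\mu\ge6n,$$
contrary to the assumption. So all real eigenvalues other than $\rho$ are smaller than $n$. The eigenvalue $\rho$ is simple, and the nonreal ones come in conjugate pairs. By (2), $\det A_k$ has the sign of $n-\rho$, and Remark 3 applies. ∎

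The next example shows that $\kappa_2$ is optimal in both statements.

**Example 11.** Let $k\ge6$. Let $\{1,2,3\}$ and $\{4,5,6\}$ be cyclic triads of strengths $t_1$ and $t_2$, and let all other entries of $C_k$ equal $1$. Put $\alpha=3n/(n-k+6)$, so that $0<\alpha<n$. For $\tau\ge1$ choose
$$t_1=n+\alpha(\tau-1),\qquad t_2=n-\alpha(1-1/\tau)>0.$$
Let $z$ equal $1$ on the first triad, $-\tau$ on the second, and $3(1-\tau)/(n-k+6)$ elsewhere. Then $\sigma(z)=\alpha(1-\tau)$. On the three groups, the coordinates of $C_kz$ are
$$t_1+\sigma(z),\qquad-\tau t_2+\sigma(z),\qquad\sigma(z).$$
Hence $C_kz=nz$, and $A_k$ is singular for every $\tau$.

Whenever $t_1=t_2=t$, the Perron vector is constant on $\{1,\dots,6\}$ and on its complement. Then $\rho$ is the larger eigenvalue of
$$\begin{bmatrix}t+6&k-6\\6&k-6\end{bmatrix},\qquad\text{so that}\qquad(\rho-t)(\rho-k)=6t. \tag{17}$$
For $\tau=1$ this gives $CI(C_k)=\kappa_2$. As $\tau\to\infty$ we have $\rho\ge t_1+3\to\infty$. By continuity, every value in $[\kappa_2,\infty)$ is attained.

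Now take $t_1=t_2=t>n$. By (17), this gives every index above $\kappa_2$. Each triad contributes two nonreal eigenvalues. The real ones are $\rho$, $t$ and, for $k\ge7$, the smaller eigenvalue in (17), which is below $k$, together with $k-7$ zeros. Exactly two of them exceed $n$. So $\det A_k>0$, although no positive solution exists.

At the threshold itself the example is essentially unique.

**Theorem 12.** *Let $C$ be complete, let $A_k$ be singular, and let $CI(C_k)=\kappa_2$. Up to a permutation and a rescaling, $C_k$ is the matrix of Example 11 with $t_1=t_2=n$.*

*Proof.* Follow the proof of Theorem 4 with $\nu=n$. Since $k\ge6$, we have $n(2n-k)>6n$, so $\rho<2n$ and equality holds throughout (16). Strict convexity gives $T_P(\rho)=T_N(\rho)=n$. Then $\beta=0$ by (14), and $t_P,t_N\ge n$ by (12). For $U=P,N$, Lemma 7 therefore gives $t_U=n$ and
$$M_U(\lambda)=\frac{3n}{\lambda-n}>3\qquad(n<\lambda\le\rho).$$

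For $\lambda\in(n,\rho)$, formula (11) shows that a maximizer $\mathbf 1+y$ has $\|y\|^2=\sigma(y)^2/3>\sigma(y)$. So $\max_iy_i>1$. By Lemma 6(b), $y$ equals $n/(\lambda-n)$ on three indices and vanishes elsewhere. Let $\lambda\to\rho$ along a sequence on which these indices are fixed. By upper semicontinuity, we obtain maximizers $h_P,h_N$ of the same form at $\lambda=\rho$.

Let $h$ equal $h_P+h_N$ on $P\cup N$ and $1$ elsewhere. Equality in (9) forces equality in (5), together with
$$h^TE_{x^*}h=\mathcal E(h_P)+\mathcal E(h_N).$$
By this identity, $E_{x^*}$ vanishes between $P$ and $N$. Equality in (5) means that $h$ is a multiple of $\phi$ and $\sigma(h)=\rho$. Hence
$$E_{x^*}h=\rho(h-\mathbf 1),\qquad K_{x^*}h=0.$$
The first equation shows that $E_{x^*}$ vanishes outside the two triples. The second makes each triple a cyclic triad. Its strength is $\rho(h_i-1)/h_i=n$. ∎

## 5. Heuristic Rating Estimation Method – the incomplete case

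We now allow missing entries in $C_k$. Comparisons with the reference alternatives are still known. For an integer $s$ with $0\le s<n/2$ put
$$\kappa_2(s)=\frac{n-k-2s+\sqrt{(n-k-2s)^2+24(n-2s)}}{2(k-1)}.$$
Then $\kappa_2(0)=\kappa_2$, and $\kappa_2(s)>\kappa_1$ exactly when $s(n-k+6)<3n$.

**Theorem 13.** *Let $C_k$ be irreducible, with at most $s$ missing entries in each row.*

1. *If $k\le5$, then $A_k$ is singular if and only if $\overline{CI}(C_k)=\kappa_1$.*
2. *Let $k\ge6$ and $n-2s\ge\max\{k-6,(k+6)/2\}$. If $A_k$ is singular, then*
$$\overline{CI}(C_k)\in\{\kappa_1\}\cup[\kappa_2(s),\infty).$$
*If in addition $s\le3$ and $k\ge7$, every value in this set is attained by such a matrix with singular $A_k$.*

*Proof.* By Remark 3, $A_k$ is singular if and only if either $\rho(H_k)=n$, or $n$ is an eigenvalue of $H_k$ smaller than $\rho(H_k)$. The first case means $\overline{CI}(C_k)=\kappa_1$. In the second case Theorem 4 applies with $\mu=n$. It excludes $k\le5$, and in part 2 it gives (4), which is equivalent to $\overline{CI}(C_k)\ge\kappa_2(s)$. Attainment is shown in Example 14. ∎

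For $s\le3$, the numerical assumption of part 2 holds for all $n>k\ge16$.

**Example 14.** Let $s\le3$, $k\ge7$ and $\nu=n-2s$. Take the matrix of Example 11 and remove the comparisons of an $s$-regular bipartite graph between the two triads. The matrix remains irreducible. Put
$$\alpha=\frac{3n}{n-k+6}-s,\qquad t_1=\nu+\alpha(\tau-1),\qquad t_2=\nu-\alpha(1-1/\tau).$$
Since $0<\alpha\le3n/7-s<\nu$, both strengths are positive for $\tau\ge1$.

Let $z$ be the vector from Example 11. The removal adds $s(1+\tau)$ to the coordinates of $H_kz$ on the first triad and subtracts the same amount on the second. Substitution gives $H_kz=nz$, so $A_k$ is singular.

The removal does not affect vectors which are constant on $\{1,\dots,6\}$, so (17) still holds. Thus $\tau=1$ gives $\overline{CI}(C_k)=\kappa_2(s)$, and larger $\tau$ give all larger values by continuity. Finally, let $t_1=t_2=t$ grow from $0$. By (17), $\rho(H_k)$ passes through $n$, which gives the value $\kappa_1$.

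When many comparisons are missing, the interval of invertibility above $\kappa_1$ can be exponentially short.

**Example 15.** Let $k=2\ell+5$ with $\ell\ge1$, and let $n>k$. Take a path of alternatives $-\ell,\dots,0,\dots,\ell$, with all comparisons along it equal to $1$. Each end of the path forms a cyclic triad of strength $t$ with two further alternatives. No other comparison in $C_k$ is known.

Let $B$ be the principal submatrix of $H_k$ on $1,\dots,\ell$ and the two alternatives attached to $\ell$. We have $\rho(B)\le k$ for $t=0$, and $\rho(B)\to\infty$ as $t\to\infty$. Choose $t$ so that $\rho(B)=n$. Extend the right Perron vector of $B$ by zero at the centre and by its negative on the other half. This is an eigenvector of $H_k$ for $n$, so $A_k$ is singular.

Let $u$ be the left Perron vector of $B$, with $u_0=0$. Let $v$ be the right Perron vector of $H_k$, which is symmetric about the centre. Then $2v_1=(\rho-k+2)v_0$, so $v_1\ge v_0$. For $1\le j<\ell$,
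$$u_{j+1}=(n-k+2)u_j-u_{j-1},\qquad v_{j+1}=(\rho-k+2)v_j-v_{j-1}.$$
By induction, both sequences grow by a factor of at least $n-k+1$ at each of these steps. Multiply the rows of $H_kv=\rho v$ belonging to $B$ by $u$ and add them. This gives $(\rho-n)\sum_ju_jv_j=u_1v_0$. Hence $0<\rho-n\le u_1v_1/(u_\ell v_\ell)$, and
$$\kappa_1<\overline{CI}(C_k)\le\kappa_1+\frac{(n-k+1)^{7-k}}{k-1}.$$

## 6. Summary

For complete comparisons we have determined every value of $CI(C_k)$ at which the arithmetic HRE matrix can be singular. The threshold $\kappa_1$ of [15] is the only one for $3\le k\le5$. For $k\ge6$ the others form the half-line starting at $\kappa_2$. Up to permutation and rescaling, its endpoint is attained only by two disjoint cyclic triads. For such $k$, the same number is the exact limit up to which a positive determinant guarantees a positive solution.

For irreducible incomplete matrices with all reference comparisons known, Theorem 13 gives the exact second threshold when $s\le3$, $k\ge7$ and $n-2s\ge\max\{k-6,(k+6)/2\}$. Example 15 shows that the two thresholds can be exponentially close for sparse comparisons. We have not determined the exact second threshold for $s\ge4$, or when reference comparisons are missing.
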